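# The exact power of the weighted sum scalarization for multiobjective matroid problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supported solutions of a $p$-objective minimization problem approximate all feasible solutions within a factor of $p$, while for maximization problems they give no guarantee. Both worst cases already occur for spanning trees. We ask which solutions of a matroid problem are responsible for them. Given only the cost vectors of the elements of a basis, we characterize the vectors of factors within which this basis is approximated by a supported basis in every instance that contains it.

For minimization problems in which each element has a nonzero cost in at most $s$ objectives, the best guarantee is exactly $\frac12\big(s+\sqrt{s^2+4(p-s)}\big)$. For $s=1$, which covers the allocation of jobs or chores, this is about $\sqrt p$, and it is the golden ratio if $p=2$. For maximization problems, every basis is matched by a supported basis up to its own $p-1$ largest elements in each objective, and this is also tight. For constant $p$, a single set of supported bases achieving these guarantees for all bases can be computed in polynomial time.

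## 1 Introduction

An optimization problem with several objectives rarely has a solution that is best in all of them. One therefore looks for the *efficient* solutions, which cannot be improved in one objective without a loss in another. There may be exponentially many of these, and finding them is usually hard, so one often settles for a set that approximates them.

The most common way to produce such a set is to optimize weighted sums of the objectives. The solutions obtained with positive weights are called *supported*. On a matroid they are found by the greedy algorithm, and the weights certify their efficiency. They are also studied in economics: if each objective is the cost or utility of one agent, the supported allocations are the *fractionally Pareto optimal* ones.

Bazgan, Ruzika, Thielen, and Vanderpooten [4] determined how well supported solutions approximate a general problem. The answer is a factor of $p$ for minimization, and no factor at all for maximization. Their worst-case instances can be realized on a matroid by letting a single element carry the whole value of a solution in every objective. Many solutions look very different. A job loads only the machine it runs on, and an edge may account for a small part of the cost of a tree. This raises the following question: *if we know the elements of a solution, but nothing about the rest of the instance, how well must it be approximated by a supported solution?*

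### 1.1 Previous work

The factor $p+\varepsilon$ for minimization follows from work of Glaßer et al. [11], and Halffmann et al. [15] study unequal factors for two objectives. Bazgan et al. [4] introduce multi-factor approximations, prove that $p$ cannot be improved, and give the impossibility result for maximization. Bachtler [1] and Do et al. [7] record that $\varepsilon$ can be dropped when all supported solutions are used. The latter paper concerns matroids, and its factor $p$ is the best general multiplicative guarantee for supported bases that we know of. Algorithms that enumerate the extreme supported points of matroid problems appear in [7, 16].

For some special costs, all efficient solutions are supported. Examples are biobjective matroid problems with one binary objective [12] and allocations with bivalued utilities [8]. In general, however, an efficient committee can be disjoint from all supported ones [5].

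A second line of work rounds fractional solutions. This yields approximation schemes for matroid problems with constantly many objectives [2, 13, 21] and a 2-approximation for scheduling on unrelated machines [20]. These algorithms first delete or fix large elements, so their output need not be supported in the original instance. Rounding can also preserve supportedness, as Barman and Krishnamurthy [3] show for market equilibria. The error then depends on the elements of the fractional solution, which may be arbitrarily large compared with the solution to be approximated.

We use two techniques from the literature. Our rounding procedure adapts the iterative relaxation of Király, Lau, and Singh [18]. The saving it obtains is of the kind found for scheduling by Shchepin and Vakhania [23]. For maximization, we apply the Knaster–Kuratowski–Mazurkiewicz lemma to a shrunken simplex of weights after perturbing the costs. This device is taken from Igarashi and Meunier [17], who use it to bound envy.

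### 1.2 Our contribution

We answer the question exactly, for both minimization and maximization. Let $a_{ej}$ be the share of element $e$ in the $j$-th objective value of a basis $B$.

For minimization, factors $\alpha_1,\dots,\alpha_p>1$ are guaranteed for $B$ if and only if

$$\sum_{j\ne h}\frac1{\alpha_j}\Big(a_{ej}+\frac{a_{eh}}{\alpha_h-1}\Big)\le 1\qquad\text{for all } e\in B \text{ and all objectives } h. \tag{1}$$

The argument of [4] uses the reciprocals of the objective values of $B$ as weights. We enlarge this single weight vector to a simplex and select a weight vector from it by solving a concave program.

For maximization, the factors are guaranteed if and only if, for every $j$, the $p-1$ largest shares in objective $j$ sum to at most $1-1/\alpha_j$.

The table lists the resulting common factor for all objectives in some special cases. Every entry is tight.

| Assumption on the elements of $B$ | Minimization | Maximization |
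|---|---|---|
| none [4] | $p$ | unbounded |
| each affects one objective | $\frac12(1+\sqrt{4p-3})$ | unbounded |
| each affects at most $s$ objectives | $\frac12\big(s+\sqrt{s^2+4(p-s)}\big)$ | unbounded |
| all shares are at most $\gamma$ | $1+(p-1)\gamma$ | $\frac1{1-(p-1)\gamma}$ if $\gamma<\frac1{p-1}$, otherwise unbounded |

For constant $p$, one polynomial-time computable set of supported bases attains the guarantees for all bases at once. For minimization with given target values, we come within a factor of $1+\varepsilon$ of the guarantee in polynomial time even if $p$ is part of the input.

Section 2 fixes the notation. Section 3 treats minimization, and Section 4 gives applications and discusses feasible sets that are not matroids. Section 5 treats maximization, and Section 6 concludes.

## 2 Preliminaries

Let $X$ be the set of bases of a matroid on $E=\{1,\dots,n\}$, given by an independence oracle. Each element has a cost vector $c_e\in\mathbb Q^p_{\ge0}$, where $p\ge2$. We consider the problem

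$$\min/\max\ f(Z)=\sum_{e\in Z}c_e\qquad\text{s.t. } Z\in X.$$

We use $f$ for arbitrary subsets of $E$ as well, and put $f(x)=\sum_e x_ec_e$ for $x\in\mathbb R^E$. Sets are identified with their incidence vectors. We write $[p]=\{1,\dots,p\}$. The unit vectors of $\mathbb R^p$ are $u^1,\dots,u^p$, and $\mathbf 1$ is their sum. Inequalities and quotients of vectors are componentwise.

### 2.1 Notions of approximation

**Definition 2.1** ([4]). Let $\alpha\ge\mathbf 1$. In a minimization problem, a basis $Z$ *$\alpha$-approximates* a basis $B$ if $f_j(Z)\le\alpha_jf_j(B)$ for all $j$. In a maximization problem, the requirement is $\alpha_jf_j(Z)\ge f_j(B)$. For a set $\mathcal A$ of such vectors, $P\subseteq X$ is an *$\mathcal A$-approximation* if every basis is $\alpha$-approximated by a member of $P$ for some $\alpha\in\mathcal A$.

**Definition 2.2.** The *share vector* of an element $e$ of a basis $B$ is $a_e=c_e/f(B)$, where $0/0=0$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. A *profile* is a list of vectors in $\mathbb Q^p_{\geq 0}$ with sum $\mathbf 1$.

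Unlike [4], we allow objective values to be zero. This does not affect the worst-case factors. One can add $p$ elements with tiny costs $\delta u^1,\dots,\delta u^p$ that belong to every basis.

### 2.2 Weighted sum scalarization

For $w\in\mathbb R^p_{>0}$, the *weight* of an element $e$ is $w\cdot c_e$. A basis is *$w$-optimal* if it optimizes $w\cdot f$, and *supported* if it is $w$-optimal for some $w\in\mathbb R^p_{>0}$. The set of supported bases is $X_{\mathrm S}$. The convex hull $F(w)$ of the $w$-optimal bases is a face of $\operatorname{conv}(X)$.

**Definition 2.3.** A vector $\alpha$ is *guaranteed* for a profile if, in every instance, every basis whose share vectors form this profile is $\alpha$-approximated by a supported basis.

We need three standard facts on matroids [10], [22, Chapter 40].

- **(M1)** Let $Z$ be $w$-optimal and let $B$ be any basis. For every $i$, the $i$-th smallest weight in $Z$ is at most (for maximization: at least) the $i$-th smallest weight in $B$.
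- **(M2)** Adjacent vertices of $\operatorname{conv}(X)$ differ by the exchange of one element.
- **(M3)** The $w$-optimal bases are the outputs of the greedy algorithm under all ways of breaking ties.

For $0<t\le1$, define perturbed costs $c^t_e=c_e+t^e\mathbf 1$, with objective function $f^t$. The following technical lemma is proved in the appendix.

**Lemma 2.4.** *There is $t_0\in(0,1]$ such that the following holds for $0<t\le t_0$.*

*(a) For every $w>0$, the weights $w\cdot c^t_e$ take at least $n-p+1$ distinct values.*

*(b) The set $P'$ of supported bases for the costs $c^t$ does not depend on $t$.*

*For constant $p$, the set $P^*:=P'\cap X_{\mathrm S}$ has $\mathcal O(n^{2(p-1)})$ members and can be computed in polynomial time.*

## 3 An exact approximation result for minimization problems

Throughout this section, $\alpha\in(1,\infty)^p$. We first prove that (1) is sufficient and evaluate it for sparse costs. We then prove that it is necessary, and finally turn to algorithms.

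### 3.1 General results

**Definition 3.1.** For $h\in[p]$, define $v^h=v^h(\alpha)\in\mathbb R^p_{>0}$ by

$$v^h_j=\frac1{\alpha_j}\quad(j\neq h),\qquad v^h_h=\frac1{\alpha_h-1}\sum_{j\ne h}\frac1{\alpha_j}.$$

A vector $a\ge0$ is *$\alpha$-small* if $v^h\cdot a\le1$ for all $h$.

Thus, (1) says that all share vectors of $B$ are $\alpha$-small. The interesting case is $\sum_j1/\alpha_j\ge1$, and there we choose the weights from

$$\Omega=\Big\{w\in\mathbb R^p:\ w_j\ge\frac1{\alpha_j}\text{ for all }j,\quad \sum_j(\alpha_j-1)w_j=p-1\Big\}.$$

This set is nonempty because $\sum_j(\alpha_j-1)/\alpha_j\le p-1$. It is the convex hull of the points at which $p-1$ of the lower bounds are tight, so

$$\Omega=\operatorname{conv}\{v^1,\dots,v^p\}. \tag{2}$$

The first step is to find $w\in\Omega$ and a point of $F(w)$ that leaves room for rounding. Ideally, every objective would have a weighted slack of at least $1$. We show that the total shortfall can be kept at most $1$.

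**Proposition 3.2.** *Let $\sum_j1/\alpha_j\ge1$, and suppose that some basis $B$ has $f(B)\le\mathbf 1$. Then there are $w\in\Omega$ and $x\in F(w)$ such that the numbers*

$$\lambda_j=\max\{0,\ 1-w_j(\alpha_j-f_j(x))\}$$

*have sum at most $1$.*

*Proof.* Let $g(w)=\min_{Z\in X}w\cdot f(Z)$, and let $w$ maximize the concave function

$$g(w)-\sum_j\alpha_jw_j+\sum_j\ln w_j \tag{3}$$

over $\Omega$. The supergradients of $g$ at $w$ are the vectors $f(x)$ with $x\in F(w)$. Since $\Omega$ is a polytope, the Karush–Kuhn–Tucker conditions hold. They give $x\in F(w)$, $\nu\in\mathbb R$, and $\mu\in\mathbb R^p_{\ge0}$ with

$$d_j:=f_j(x)-\alpha_j+\frac1{w_j}=\nu(\alpha_j-1)-\mu_j\qquad\text{for all }j, \tag{4}$$

where $\mu_j>0$ only if $w_j=1/\alpha_j$. Note that $\lambda_j=\max\{0,w_jd_j\}$.

If $\nu\le0$, then all $d_j\le0$, so $\lambda=0$. Now let $\nu>0$. If $\mu_j=0$, then $d_j>0$ by (4). If $\mu_j>0$, then $w_j=1/\alpha_j$, so $d_j=f_j(x)\ge0$. Hence $\lambda_j=w_jd_j$ for all $j$. Using $w\cdot f(x)\le w\cdot f(B)\le\sum_jw_j$, we obtain

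$$\sum_j\lambda_j=w\cdot f(x)-\sum_j\alpha_jw_j+p\ \le\ p-\sum_j(\alpha_j-1)w_j=1.\qquad\square$$

The second step rounds $x$ without leaving $F(w)$.

> **Algorithm 1: Rounding within the optimal face**
>
> **input:** $w>0$, $x\in F(w)$, and $\lambda\in\mathbb R^p_{\ge0}$ with $\sum_j\lambda_j\le1$
>
> **output:** a $w$-optimal basis
>
> 1. Set $\ell\leftarrow f(x)$, $J\leftarrow[p]$, and $U\leftarrow E$.
> 2. While $J\neq\emptyset$:
>    - Choose any $i\in J$. Replace $x$ by a vertex minimizing $f_i$ over $Q=\{x'\in F(w):\operatorname{supp}x'\subseteq U,\ f_j(x')\le\ell_j\text{ for }j\in J\setminus\{i\}\}$.
>    - Set $U\leftarrow\operatorname{supp}x$.
>    - Remove from $J$ an index $j$ that minimizes $w_j(f_j(U)-f_j(x))+\lambda_j$.
> 3. Return a $w$-optimal basis contained in $U$.

**Proposition 3.3.** *If every element of every $w$-optimal basis has weight at most $1$, then Algorithm 1 returns a basis $Z$ with*

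$$f_j(Z)\le\ell_j+\frac{1-\lambda_j}{w_j}\qquad\text{for all }j.$$

*Proof.* By induction, the previous point $x$ belongs to $Q$ in every iteration, and the new point satisfies $f_j(x)\le\ell_j$ for all $j\in J$.

Fix an iteration, and let $G$ be the smallest face of $F(w)$ containing the new point $x$. Then $x$ lies in the relative interior of $G$, and the new set $U$ is the union of the bases that are vertices of $G$. In particular, $U$ contains a $w$-optimal basis.

We have $\dim G\le|J|-1$. Otherwise, we could move $x$ in two opposite directions within $G$ while keeping $f_j$ fixed for all $j\in J\setminus\{i\}$, and $x$ would not be a vertex of $Q$.

Take a vertex $Z_0$ of $G$ and $\dim G$ edges at $Z_0$ that span the affine hull of $G$. By (M2), each of these edges adds one element to $Z_0$. The coordinates of all other elements outside $Z_0$ vanish on $G$. Hence $|U\setminus Z_0|\le|J|-1$. Since $f(U)\ge f(x)$ and $w\cdot f(x)=w\cdot f(Z_0)$, it follows that

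$$\sum_{j\in J}\Big(w_j(f_j(U)-f_j(x))+\lambda_j\Big)\le w\cdot f(U\setminus Z_0)+1\le|J|.$$

The index $j$ that is removed therefore satisfies

$$f_j(U)\le f_j(x)+\frac{1-\lambda_j}{w_j}\le\ell_j+\frac{1-\lambda_j}{w_j}.$$

The set $U$ never grows, so $f_j(Z)\le f_j(U)$. $\square$

**Theorem 3.4.** *Let $b\in\mathbb R^p_{>0}$. Suppose that some basis $B$ has $f(B)\le b$ and that $c_e/b$ is $\alpha$-small for every $e\in B$. Then some supported basis $Z$ has $f_j(Z)\le\alpha_jb_j$ for all $j$.*

*In particular, every basis whose share vectors are $\alpha$-small is $\alpha$-approximated by a supported basis.*

*Proof.* Scaling the objectives does not change $X_{\mathrm S}$, so assume $b=\mathbf 1$.

If $\sum_j1/\alpha_j<1$, put $w_j=1/\alpha_j$. Every $w$-optimal basis $Z$ then satisfies $f_j(Z)/\alpha_j\le w\cdot f(Z)\le w\cdot f(B)<1$.

Otherwise, take $w$, $x$, and $\lambda$ from Proposition 3.2. By (2), every element of $B$ has weight at most $1$. By (M1), so does every element of every $w$-optimal basis. Proposition 3.3 thus applies. By the definition of $\lambda_j$, we have $1-\lambda_j\le w_j(\alpha_j-\ell_j)$, so the returned basis satisfies $f_j(Z)\le\alpha_j$.

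For the last assertion, take $b_j=f_j(B)$ whenever this value is positive. In the other objectives, choose $b_j>0$ so small that $\alpha_jb_j$ is below every positive cost entry. This forces $f_j(Z)=0$ there. $\square$

### 3.2 Sparse cost vectors

For $s\in[p]$ and rational $\gamma\in(0,1]$, let $\rho(p,s,\gamma)$ be the solution $\rho\in(1,p]$ of

$$(\rho-1)\big(\rho-(s-1)\gamma\big)=(p-1)\gamma.$$

It exists and is unique, because the quadratic on the left is smaller than the right-hand side at $\rho=1$ and at least as large at $\rho=p$. In particular,

$$\rho(p,s,1)=\frac{s+\sqrt{s^2+4(p-s)}}2,\qquad\rho(p,p,\gamma)=1+(p-1)\gamma.$$

**Corollary 3.5.** *If the share vectors of $B$ are $s$-sparse and have entries at most $\gamma$, then a supported basis approximates $B$ within $\rho(p,s,\gamma)$ in every objective.*

*Proof.* Let $\alpha=\beta\mathbf 1$ with $1<\beta\le p$. Then $v^h_h=\frac{p-1}{\beta(\beta-1)}\ge\frac1\beta$. The largest value of $v^h\cdot a$ over all $s$-sparse vectors with entries in $[0,\gamma]$ is therefore

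$$\gamma\Big(\frac{s-1}\beta+\frac{p-1}{\beta(\beta-1)}\Big). \tag{5}$$

This expression is strictly decreasing in $\beta$ and equals $1$ at $\beta=\rho(p,s,\gamma)$. Now apply Theorem 3.4. $\square$

The same supported basis also satisfies a multi-factor bound.

**Corollary 3.6.** *If all cost vectors are $s$-sparse and $\rho=\rho(p,s,1)$, then $X_{\mathrm S}$ is an $\mathcal A$-approximation for*

$$\mathcal A=\Big\{\alpha\in[1,\rho]^p:\ \alpha_i=1\text{ for some }i,\quad\sum_{j:\alpha_j>1}\alpha_j\le\frac{\rho(p-1)}{\rho-1}\Big\}.$$

*For $p=2$ and $s=1$, it is a $\{(1,\varphi),(\varphi,1)\}$-approximation, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* Consider the proof of Theorem 3.4 for the factors $\rho\mathbf 1$. The weights satisfy $w_j\ge1/\rho$ and $w\cdot f(Z)\le\sum_jw_j=\frac{p-1}{\rho-1}$. Hence $f_i(Z)\le1$ for some $i$, and $\sum_jf_j(Z)\le\frac{\rho(p-1)}{\rho-1}$. Take $\alpha_j=\max\{1,f_j(Z)\}$. $\square$

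### 3.3 Tightness results

Theorem 3.4 is best possible for each individual profile.

**Theorem 3.7.** *A vector $\alpha\in(1,\infty)^p$ is guaranteed for a profile $a_1,\dots,a_r$ if and only if all $a_i$ are $\alpha$-small. If they are not, there is a counterexample on a partition matroid in which all elements outside the given basis have $1$-sparse costs.*

*Proof.* Sufficiency is Theorem 3.4. For necessity, suppose that $v^h(\alpha)\cdot a_1>1$. By continuity, there is a rational vector $\beta>\alpha$ such that $v=v^h(\beta)$ still satisfies $v\cdot a_1>1$. Choose a rational $\kappa<1$ with $\kappa\beta>\alpha$.

The matroid has $r$ parts, and a basis picks one element from each. Part $i$ contains an *old* element of cost $a_i$ and a *new* element of cost $\kappa\frac{v\cdot a_i}{v_h}u^h$. Part 1 also contains a new element of cost $\kappa\frac{v\cdot a_1}{v_j}u^j$ for each $j\ne h$. The old elements form a basis $B$ with $f(B)=\mathbf 1$ and the given profile.

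Let $Z$ be $w$-optimal and put $m=\min_jw_j/v_j$. The old element of part $i$ has weight at least $m\,v\cdot a_i$. The lightest new element of part 1 has weight $\kappa m\,v\cdot a_1$. So $Z$ contains a new element of part 1, and its objective $j$ satisfies $w_j/v_j=m$.

If $j\ne h$, then $f_j(Z)\ge\kappa(v\cdot a_1)\beta_j>\alpha_j$.

If $j=h$, then the new element of part $i\geq 2$ has weight $\kappa m\,v\cdot a_i$, so it is chosen whenever $a_i\ne0$. Since $v\cdot\mathbf 1=\beta_hv_h$, we obtain

$$f_h(Z)=\kappa\sum_{i=1}^r\frac{v\cdot a_i}{v_h}=\kappa\beta_h>\alpha_h.$$

In neither case does $Z$ $\alpha$-approximate $B$. $\square$

**Corollary 3.8.** *The factor $\rho(p,s,\gamma)$ cannot be improved, even if all cost vectors are $s$-sparse. Moreover, $X_{\mathrm S}$ is an $\{\alpha\}$-approximation in all instances with $1$-sparse costs if and only if*

$$\alpha_h\ge1+\sum_{j\ne h}\frac1{\alpha_j}\qquad\text{for all }h.$$

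*Proof.* Let $a_1$ have $s$ entries equal to $\gamma$ and all others zero. Complete it to a profile by $1$-sparse vectors with entries at most $\gamma$. By (5), $a_1$ is not $\beta\mathbf 1$-small for $1<\beta<\rho(p,s,\gamma)$, so Theorem 3.7 applies.

The displayed inequalities say that $u^1,\dots,u^p$ are $\alpha$-small. They are therefore sufficient by Theorem 3.4, and necessary by Theorem 3.7 for the profile $u^1,\dots,u^p$. $\square$

For comparison, the vector $\mathbf 1$ is $\alpha$-small exactly if $\sum_j1/\alpha_j\le1$. The factor $p$ of [4] is thus the case of a basis with one element.

### 3.4 Algorithms

**Theorem 3.9.** *The basis $Z$ in Theorem 3.4 can be chosen from the set $P^*$ of Lemma 2.4. For constant $p$, one set computable in polynomial time thus serves all $B$, $b$, and $\alpha$.*

*Proof.* Fix $\varepsilon>0$, and put $\alpha'=(1+\varepsilon)\alpha$ and $b^t=b+nt\mathbf 1$. Then $f^t(B)\le b^t$ and $v^h(\alpha')\le v^h(\alpha)/(1+\varepsilon)$. Hence, for all small $t$, the vectors $c^t_e/b^t$ with $e\in B$ are $\alpha'$-small.

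Theorem 3.4 gives $Z_t\in P'$ with $f^t_j(Z_t)\le\alpha'_jb^t_j$ for all $j$. By its proof, $Z_t$ is optimal for $c^t$ and a weight vector $w^t/b^t$, where $w^t$ lies in a compact set of positive vectors that does not depend on $t$. Let $t\to0$ along a sequence on which $Z_t$ is constant and $w^t$ converges. The resulting basis is supported for $c$, so it lies in $P^*$, and its objective values are at most $(1+\varepsilon)\alpha_jb_j$. Since $P^*$ is finite, we may let $\varepsilon\to0$. $\square$

**Theorem 3.10.** *Let $p$ be part of the input. Given rational $b$, $\alpha$, and $\varepsilon>0$, one can compute a supported basis $Z$ in time polynomial in the encoding length and $1/\varepsilon$ such that the following holds. If a basis $B$ as in Theorem 3.4 exists, then $f_j(Z)\le(1+\varepsilon)\alpha_jb_j$ for all $j$.*

*Proof.* Scale so that $b=\mathbf 1$. If $\sum_j1/\alpha_j<1$, one call of the greedy algorithm suffices. Otherwise, put $\eta=\varepsilon/p$ and $\tau_{jk}=(1+\eta)^k/\alpha_j$ for $k\ge0$. In (3), replace $\ln w_j$ by a continuous piecewise linear function with slope $1/\tau_{jk}$ on $[\tau_{jk},\tau_{j,k+1}]$. Polynomially many pieces cover the range $w_j\le(p-1)/(\alpha_j-1)$.

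The maximization is now a linear program. The term $g(w)$ is modeled by a variable $\xi$ with constraints $\xi\le w\cdot f(Z)$ for $Z\in X$, which the greedy algorithm separates. Optimal primal and dual solutions can therefore be found in polynomial time [14, Sections 6.4–6.5].

The dual solution provides $x\in F(w)$ satisfying (4), with $1/w_j$ replaced by a convex combination $\sigma_j$ of the slopes active at $w_j$. Here $1\le w_j\sigma_j\le1+\eta$, and $\sigma_j=\alpha_j$ if $w_j=1/\alpha_j$. With the modified $d_j$, we have $\lambda_j\le\max\{0,w_jd_j\}$, and the case distinction in Proposition 3.2 yields $\sum_j\lambda_j\le1+p\eta=1+\varepsilon$.

Run Algorithm 1 with $\lambda/(1+\varepsilon)$. Since $1-\lambda_j/(1+\varepsilon)\le1-\lambda_j+\varepsilon$, its output satisfies

$$f_j(Z)\le\alpha_j+\varepsilon/w_j\le(1+\varepsilon)\alpha_j.$$

Each of the $p$ iterations optimizes over a face of $\operatorname{conv}(X)$ with at most $p-1$ additional constraints. The greedy algorithm optimizes over this face, so an optimal vertex can be found in polynomial time [14]. $\square$

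## 4 Applications

### 4.1 Allocation of chores and jobs

Suppose that each of several chores must be assigned to one of $p$ agents, and that $f_j$ is the additive cost of agent $j$. The allocations are the bases of a partition matroid on the pairs (chore, agent), and all costs are $1$-sparse. The supported allocations are exactly the fractionally Pareto optimal ones (see, e.g., [17]).

**Corollary 4.1.** *For every allocation of chores, there is a fractionally Pareto optimal allocation in which each agent's cost is at most $\rho=\frac12(1+\sqrt{4p-3})$ times as large. This factor is optimal for every $p\ge2$, even if only the maximum cost is compared.*

*Proof.* The upper bound is Corollary 3.5. For the lower bound, take a rational $\beta\in(1,\rho)$. Then $\delta=\frac{\beta-1}{p-1}$ is less than $1/\beta$. There are $p$ chores. Chore $j$ costs $1$ for agent $j$, each chore $j\ge2$ costs $\delta$ for agent 1, and all other costs are $\beta$. Assigning chore $j$ to agent $j$ for all $j$ gives every agent cost $1$.

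Suppose that all agents have cost below $\beta$ in a $w$-optimal allocation. Then chore 1 goes to agent 1, so $w_1\le\beta w_j$ for all $j\geq 2$. It follows that $\delta w_1<w_j$, so chore $j$ does not go to agent $j$ and must go to agent 1. This agent's cost is then $1+(p-1)\delta=\beta$, a contradiction. $\square$

In terms of unrelated machines, $\rho$ is the exact worst-case makespan ratio of sending each job to a machine with the least weighted processing time, when weights and ties are chosen as well as possible.

### 4.2 Spanning trees

Suppose that $p$ parties build a spanning tree, and that the cost of each edge is shared by at most $s$ of them. By Corollary 3.5, the supported trees approximate all trees within $\rho(p,s,1)\in\Theta(s+\sqrt p)$. The matroids in Theorem 3.7 are the graphic matroids of paths with parallel edges, so this factor is exact for spanning trees as well.

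### 4.3 Other feasible sets

The order $\sqrt p$ persists whenever adjacent solutions differ in few elements.

**Proposition 4.2.** *Let $X$ be any family of subsets of $E$ such that $|Z'\setminus Z|\le k$ for all adjacent vertices $Z,Z'$ of $\operatorname{conv}(X)$. Then Theorem 3.4 holds if $k^2c_e/b$ is $\alpha$-small for every $e\in B$. For $s$-sparse costs, this gives a factor in $\mathcal O(k^2s+k\sqrt p)$.*

*Proof.* Facts (M1) and (M2) served only to show that $w\cdot f(Z'\setminus Z)\le1$ for adjacent $w$-optimal solutions $Z,Z'$. It thus suffices to show that each element $e$ of a $w$-optimal solution $Z$ has weight at most $1/k$.

Elements of $B$ have weight at most $1/k^2$, so let $e\notin B$. On the face spanned by the solutions contained in $Z\cup B$, the vertex $Z$ does not minimize $x_e$. It therefore has a neighbor $Z''$ in this face with $e\notin Z''$. As $Z$ is optimal and $Z''\setminus Z\subseteq B$,

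$$w\cdot c_e\le w\cdot f(Z\setminus Z'')\le w\cdot f(Z''\setminus Z)\le1/k.$$

Finally, (5) with $k^2$ in place of $\gamma$ is at most $1$ for $\beta=1+2k^2s+k\sqrt{2p}$. If this value exceeds $p$, the general factor $p$ applies instead. $\square$

Some such assumption is needed. Consider $p+1$ internally disjoint paths between two vertices, with total costs $\mathbf 1$ and $(p-\varepsilon)u^j$ for $j\in[p]$. The first path is unsupported, and subdividing edges makes all costs $1$-sparse and all shares arbitrarily small. Hence the factor remains $p$ for shortest paths. If every path has an odd number of edges and only its odd-numbered edges carry cost, the same holds for the perfect matchings of this bipartite graph. The results therefore do not extend to the intersection of two matroids.

## 5 An exact approximation result for maximization problems

For a basis $B$, let

$$f^-_j(B)=\min\{f_j(B\setminus T):T\subseteq B,\ |T|\le p-1\}$$

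be its value in objective $j$ without its $p-1$ largest elements in that objective. We show that supported bases always reach these values. The method of Section 3 does not apply, since (M1) no longer gives an upper bound on the weights in an optimal basis.

Instead we use the lemma of Knaster, Kuratowski, and Mazurkiewicz [19] in the following form. Let $\Delta=\{z\in\mathbb R^p_{\ge0}:\sum_jz_j=1\}$, and let $C_1,\dots,C_p\subseteq\Delta$ be closed. If every $z\in\Delta$ lies in some $C_j$ with $z_j>0$, then the sets $C_j$ have a common point.

**Theorem 5.1.** *For every basis $B$ of a maximization problem, there is a supported basis $Z\in P^*$ with $f(Z)\ge f^-(B)$.*

*Proof.* Put $y=f^-(B)$ and $K=\sum_jf_j(E)+pn$. Fix $\varepsilon>0$, and choose $\theta\in(0,1/p)$ with $\theta K<\varepsilon(1-p\theta)$. Let $0<t\le t_0$. For $z\in\Delta$, put $w(z)=(1-p\theta)z+\theta\mathbf 1$, and let $R(z)$ be the intersection of all $w(z)$-optimal bases for the costs $c^t$.

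We first show that

$$w(z)\cdot f^t(R(z))\ge w(z)\cdot y. \tag{6}$$

Group the elements into classes of equal weight. By (M1), all optimal bases contain the same number of elements from each class. A class of size $m$ is thus either contained in $R(z)$ or contributes at most $m-1$ elements to an optimal basis. By Lemma 2.4(a), the numbers $m-1$ sum to at most $p-1$. Hence $|R(z)|\ge|B|-(p-1)$.

The weight of $R(z)$ is at least that of the $|R(z)|$ lightest elements of an optimal basis. By (M1), it is then at least that of the $|R(z)|$ lightest elements of $B$. These form a set $B\setminus T$ with $|T|\le p-1$, and $f^t(B\setminus T)\ge y$. This proves (6).

Since $\sum_jf^t_j(R(z))\le K$, inequality (6) gives

$$(1-p\theta)\,z\cdot\big(f^t(R(z))-y\big)\ge-\theta K>-\varepsilon(1-p\theta).$$

Therefore, for some $j$ with $z_j>0$, the point $z$ lies in

$$O_j=\{z'\in\Delta:f^t_j(R(z'))>y_j-\varepsilon\}.$$

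Each $O_j$ is open in $\Delta$. Indeed, if $z'$ is close enough to $z$, then every $w(z')$-optimal basis is $w(z)$-optimal, so $R(z')\supseteq R(z)$.

Define $\phi_j(z)=z_j\operatorname{dist}(z,\Delta\setminus O_j)$, where the distance to the empty set is $1$. These functions are continuous, and $\max_i\phi_i$ is positive everywhere. The closed sets $C_j=\{z:\phi_j(z)=\max_i\phi_i(z)\}$ thus satisfy the hypothesis of the lemma. At a common point $z$, all $\phi_j$ are positive, so $z$ lies in every $O_j$. Any $w(z)$-optimal basis $Z_t$ for $c^t$ then belongs to $P'$ and satisfies $f^t(Z_t)\ge y-\varepsilon\mathbf 1$.

Let $t\to0$ along a sequence on which $Z_t$ is constant and the weight vectors converge. Their limit is at least $\theta\mathbf 1$, so we obtain $Z\in P^*$ with $f(Z)\ge y-\varepsilon\mathbf 1$. Since $P^*$ is finite, the claim follows as $\varepsilon\to0$. $\square$

Again, the result is best possible for each profile.

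**Theorem 5.2.** *Let $a_1,\dots,a_r$ be a profile, and let $y_j$ be the sum of all but the $p-1$ largest of the numbers $a_{1j},\dots,a_{rj}$. For maximization, $\alpha\ge\mathbf 1$ is guaranteed for this profile if and only if $\alpha_jy_j\ge1$ for all $j$.*

*Proof.* Sufficiency is Theorem 5.1. Suppose that $\alpha_hy_h<1$, and order the profile so that $a_{1h}\ge\dots\ge a_{rh}$. Choose a rational $\eta>0$ with $\alpha_h(y_h+r\eta)<1$, and integers $M_1>\dots>M_r>(p-1)/\eta$. Put $q_i=a_{ih}+\eta$.

Consider a partition matroid with $r$ parts, from each of which one element is picked. Part $i$ contains an old element of value $a_i$, a new element of value $q_iu^h$, and a new element of value $M_iq_iu^j$ for each $j\ne h$. The old elements form a basis $B$ with $f(B)=\mathbf 1$.

Let $Z$ be $w$-optimal, and let $m_i$ be the largest weight of a new element in part $i$. Then

$$w\cdot a_i\le\frac{m_i}{q_i}\Big(a_{ih}+\frac{p-1}{M_i}\Big)<m_i,$$

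so $Z$ consists of new elements. If part $i$ contributes to an objective $j\ne h$, then $M_iw_j\ge w_h$. In this case, $M_{i'}w_j>w_h$ for all $i'<i$, so no earlier part contributes to objective $h$.

If $Z$ $\alpha$-approximates $B$, then all its objective values are positive. At least $p-1$ parts then contribute to objectives other than $h$, and by the above they include parts $1,\dots,p-1$. Hence $f_h(Z)\le\sum_{i\ge p}q_i\le y_h+r\eta<1/\alpha_h$, a contradiction. $\square$

**Corollary 5.3.** *Consider bases all of whose shares are at most $\gamma$. If $\gamma<\frac1{p-1}$, the best factor guaranteed in all objectives is exactly $\frac1{1-(p-1)\gamma}$. If $\gamma\ge\frac1{p-1}$, no finite factor is guaranteed. Both statements remain true for $1$-sparse costs.*

*Proof.* The upper bound follows from Theorem 5.1, as $f_j^-(B)\ge(1-(p-1)\gamma)f_j(B)$. For the lower bounds, apply the construction of Theorem 5.2 to a profile of $1$-sparse vectors with entries at most $\gamma$ that contains $p-1$ copies of $\min\{\gamma,\frac1{p-1}\}u^1$. $\square$

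For example, given any allocation of indivisible goods among $p$ agents with additive utilities, some fractionally Pareto optimal allocation gives each agent at least the value of their original bundle without its $p-1$ best items. This holds however much the agent values the items held by others.

## 6 Conclusion

On a matroid, the guarantee that supported solutions provide for a basis is determined by the shares of its own elements. For minimization, the general factor $p$ drops to $\Theta(s+\sqrt p)$ when every element affects at most $s$ objectives. For maximization, a guarantee fails to exist exactly when $p-1$ elements of the basis carry its whole value in some objective.

Two questions remain open. The proof of Theorem 5.1 is topological, and we do not know whether the basis it provides can be found in polynomial time when $p$ is part of the input. We also do not know the correct dependence on $k$ in Proposition 4.2.

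## Appendix A. Proof of Lemma 2.4

Consider the vectors $c^t_e-c^t_{e'}$ for $e<e'$, together with $u^1,\dots,u^p$. The determinant of any $p$ of them is a polynomial in $t$. Choose $t_0\in(0,1]$ so that each of these polynomials has constant sign on $(0,t_0]$. For constant $p$, Cauchy's root bound provides such a $t_0$ of polynomial encoding length.

The signs of these determinants determine the oriented matroid of the vectors, and hence the possible sign patterns of their inner products with a vector $w$ [6, Chapter 3]. The set of weak orders of $E$ induced by positive weight vectors is therefore the same for all $t\in(0,t_0]$. By (M3), this proves (b). It also shows that it suffices to prove (a) for one such $t$.

Suppose that (a) fails for $t$ and $w$, where $\sum_jw_j=1$. Then there are $p$ pairs $\{e_i,e'_i\}$ of elements of equal weight that form a forest on $E$. They satisfy

$$w\cdot(c_{e_i}-c_{e'_i})+t^{e_i}-t^{e'_i}=0\qquad(i=1,\dots,p).$$

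Any $p+1$ vectors in $\mathbb R^p$ are linearly dependent. Hence there are numbers $\kappa_0,\dots,\kappa_p$, depending only on the forest, with $\sum_{i=1}^p\kappa_i(c_{e_i}-c_{e'_i})=\kappa_0\mathbf 1$ and $(\kappa_1,\dots,\kappa_p)\neq0$. It follows that

$$\kappa_0+\sum_{i=1}^p\kappa_i\big(t^{e_i}-t^{e'_i}\big)=0.$$

The pairs with $\kappa_i\neq0$ form a forest with a leaf $e$, and the monomial $t^e$ does not cancel. So each forest excludes only finitely many values of $t$, which proves (a).

Now let $p$ be constant and $t=t_0$. The weak orders correspond to the faces of an arrangement of $\mathcal O(n^2)$ hyperplanes in the $(p-1)$-dimensional open simplex of weights. There are $\mathcal O(n^{2(p-1)})$ such faces, and they can be listed in polynomial time [9]. By (a), each weak order has at most $2p-2$ tied elements, so there are constantly many ways to break its ties. Running the greedy algorithm for all of them yields $P'$.

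Finally, a basis is supported for $c$ if and only if there is $w\ge\mathbf 1$ for which no single exchange improves it. This is a linear feasibility problem, so $P^*$ can be extracted from $P'$ in polynomial time. $\square$
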